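\documentclass[3p,sort&compress]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\rea}{\mathbb{R}}
\newcommand{\vt}{\vartheta}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\begin{frontmatter}
\title{Global On-line Estimation of the Activation Energies of Parallel Reaction Pathways with Known Pre-exponential Factors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In a stirred tank reactor with one Arrhenius term and a known pre-exponential factor, one integrator estimates the activation energy globally. We ask what happens when the reaction follows $N$ parallel pathways, so that only a \emph{sum} of $N$ such terms is seen. We assume noise-free state measurements, known factors listed in the order of the energies, a known sign of the heat of reaction, and exponentially convergent estimates of the flow and thermal parameters. No bounds on the energies or on their separation are needed. For every $N$ we give an estimator with $N+1$ integrators that converges globally, faster than any power of time, whenever the temperature approaches a non-constant periodic signal with integrable error. For $N=2$, two integrators give global exponential convergence under persistent excitation. This second design uses only how the rate curves cross, and covers a general class of two-parameter laws. For $N\ge3$, no smooth time-invariant estimator that is driven by the energy balance, and whose $N$ states are coordinates for the estimate, converges globally for all non-constant periodic temperatures.
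\end{abstract}
\end{frontmatter}

\section{Introduction}

Pyrkin, Bobtsov, Ortega, Romero and Dochain \cite{PYR} estimate the parameters of a continuous stirred tank reactor (CSTR) in two stages. The first eliminates the reaction rate and obtains the flow and thermal parameters from a linear regression. The second recovers the activation energy, given the pre-exponential factor, with an Immersion and Invariance (I\&I) estimator \cite{AKO}. This estimator has a single integrator and uses neither derivatives of the measurements nor parameter bounds.

The first stage works for any rate law. It is then natural to ask whether the second survives when the same reaction proceeds along several pathways, for instance on different sites of a catalyst. \emph{Can their activation energies be estimated globally, and is one integrator per energy still enough?}

Existing designs do not answer this question. The finite-form estimators of \cite{TPL}, and their extensions in \cite{BS}, require the prediction error to have the sign of a linear function of the parameter error. The I\&I design of \cite{LOSC} also rests on monotonicity. Already for two pathways, no change of parameters turns the rate into a monotone function of a linear form (Remark \ref{rem}). Particular exponential models are treated in \cite{OBNC}. The min--max, search and multi-observer schemes of \cite{CAK,TSNL,CNPK} allow general nonlinearities, but work in a known bounded parameter set.

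Under the assumptions of Section \ref{sec2} we show that $N+1$ integrators suffice for $N$ pathways, and that two suffice for two. For $N\ge3$ we show that $N$ do not suffice within a class of estimators containing that of \cite{PYR}. To our knowledge these results are new. Their proofs adapt classical ideas. The first combines total positivity \cite{KAR}, $P$-matrices \cite{GN,CX} and a smooth version of expanding truncations \cite{CHEN}. The second uses a Crofton-type distance, as in Busemann's approach to Hilbert's fourth problem \cite{ALE}. The third is an accessibility argument in the spirit of Carath\'eodory \cite{CAR}.

\medskip
\noindent{\bf Notation.} Smooth means $C^\infty$. The gradient $\nabla$ is taken with respect to the kinetic parameters, and $|v|_G^2:=v^\top Gv$. The letters $c$ and $C$ denote positive constants that may change from line to line. They may depend on the plant and the trajectory, but not on time.

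\section{System Model and Main Result}
\label{sec2}

We take the model of \cite{PYR} with a general rate constant,
\begin{subequations}\label{sys}
\begin{align}
\dot C_A&=\theta_1-\theta_2C_A-k(T,\vt)C_A,\label{mass}\\
\dot T&=\theta_2(T_{in}-T)-\theta_3k(T,\vt)C_A+\theta_4u.\label{heat}
\end{align}
\end{subequations}
Here $C_A$ is the concentration, $T$ and $T_{in}$ are the reactor and feed temperatures, $u(t)\in\rea$ is the input, $\theta_1,\theta_2,\theta_4>0$ and $\theta_3\neq0$. The function $k>0$ is smooth on $I\times\Theta$, where $I\subseteq(0,\infty)$ is an open interval and $\Theta\subseteq\rea^p$ is open. Our main case is $p=N$, $I=(0,\infty)$ and
\begin{equation}\label{law}
k(T,\vt)=\sum_{j=1}^Nk_je^{-\vt_j/T},\qquad \Theta=\{0<\vt_1<\dots<\vt_N\},
\end{equation}
where $\vt_j$ is the $j$th activation energy divided by the gas constant. The factors $k_j>0$ are \emph{known}, and are indexed in the order of the energies. The pathways have the same reactant and product, so they share $\theta_3$.

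As in \cite{PYR}, we write \eqref{heat} as
\begin{equation}\label{reg}
\dot T=\zeta_1-\zeta_2k(T,\vt),\qquad \zeta_1:=\theta_2(T_{in}-T)+\theta_4u,\qquad\zeta_2:=\theta_3C_A.
\end{equation}

\begin{assumption}\label{a1}\em
The signals $C_A,T,T_{in},u$ are measured, continuous and bounded, $C_A(0)>0$, and $T$ stays in a compact interval $I_0\subset I$, which need not be known. The sign of $\theta_3$ is known. Continuous estimates of $\theta_2,\theta_3,\theta_4$ are available and converge exponentially.
\end{assumption}

Such estimates are provided, under interval excitation, by \cite[Proposition 2]{PYR}; we do not count the integrators of that stage. They define signals $\hat\zeta_1,\hat\zeta_2$ with exponentially decaying errors. By \eqref{mass}, $c\le|\zeta_2|\le C$.

At a constant temperature only the number $k(T,\vt)$ can be recovered. We therefore use one of two excitation conditions.

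\begin{assumption}\label{a2}\em
There is a positive, continuous, non-constant periodic function $T_\infty$, which need not be known, with $\int_0^\infty|T-T_\infty|\,dt<\infty$.
\end{assumption}

\begin{assumption}\label{a3}\em
There are $t_e,\epsilon>0$ such that $\int_t^{t+t_e}\!\int_t^{t+t_e}(T(s)-T(s'))^2\,ds\,ds'\ge\epsilon$ for all $t\ge0$.
\end{assumption}

We denote the estimate of $\vt$ by $a$. An estimator with \emph{one integrator per parameter} is a smooth system
\begin{equation}\label{class}
\dot\xi=F(\xi,T,\zeta_1,\zeta_2),\qquad a=\rho(\xi,T),
\end{equation}
where each $\rho(\cdot,T)$ is a diffeomorphism of the state space onto an open subset of $\rea^p$ containing $\Theta$. The estimator of \cite[Lemma 2]{PYR} has this form, with $\rho=\xi+\gamma_b\ln T$. A \emph{periodic motion} is a smooth periodic solution $(C_A,T,u)$ of \eqref{sys} with $C_A>0$, constant $T_{in}$ and non-constant $T$.

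\begin{proposition}\label{main}\em
Consider the CSTR \eqref{sys} with the rate law \eqref{law}.
\begin{itemize}
\item[{\bf P1}] For every $N\geq 1$ and $\sigma\in(0,1)$ there is a smooth estimator with $N+1$ integrators, one of them a clock, such that under Assumptions \ref{a1} and \ref{a2}
\[
|a(t)-\vt|=O(e^{-t^\sigma})\qquad\text{for all }\vt,\,a(0)\in\Theta.
\]
\item[{\bf P2}] For $N=2$ there is an estimator \eqref{class}, fed with $\hat\zeta_1,\hat\zeta_2$, such that under Assumption \ref{a1} the estimate stays in a compact subset of $\Theta$, for all $\vt,a(0)\in\Theta$. If Assumption \ref{a3} also holds, then $a(t)\to\vt$ exponentially.
\item[{\bf P3}] For $N\ge3$ and every estimator \eqref{class}, fed with the exact $\zeta_1,\zeta_2$, there are $\theta_1>0$, $\vt,a(0)\in\Theta$ and a periodic motion along which $a(t)\not\to\vt$. Its temperature can be confined to any prescribed open interval.
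\end{itemize}
\end{proposition}

\section{Proof of Proposition \ref{main}}

We first show how to implement a desired error equation without using $\dot T$. The next three subsections prove P1, P2 and P3. Throughout,
\[
\tilde\vt:=a-\vt,\qquad\tilde k(T,a):=k(T,a)-k(T,\vt).
\]

\subsection{Realization of a desired error equation}

Our gains depend on the estimate, so the proportional term of \cite{PYR} is replaced by a flow in the variable $T$. This is the Doss--Sussmann change of variables \cite{SUS}.

\begin{lemma}\label{real}\em
Let $g(t,a,T)$ and $b(t,a)$ be smooth. Suppose that, for each fixed $t$, all solutions of
\begin{equation}\label{flow}
\partial_T\rho=\sign(\theta_3)\,g(t,\rho,T)
\end{equation}
exist in $\Theta$ on the whole of $I$. Let $\rho(t,\xi,T)$ be the solution equal to $\xi$ at a fixed $T_0\in I$. Under Assumption \ref{a1}, the estimator
\[
a=\rho(t,\xi,T),\qquad
\dot\xi=(\partial_\xi\rho)^{-1}\big[b-\partial_t\rho-\partial_T\rho\,\big(\hat\zeta_1-\hat\zeta_2k(T,a)\big)\big]
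\]
satisfies
\begin{equation}\label{err}
\dot a=g\,\big(|\zeta_2|\tilde k+d\big)+b,\qquad|d|\le C\big(1+k(T,a)\big)e^{-ct}.
\end{equation}
If $g$ and $b$ do not depend on $t$, it has the form \eqref{class}.
\end{lemma}

\begin{proof}
The flow $\rho(t,\cdot,T)$ is a diffeomorphism of $\Theta$. The chain rule gives $\dot a=b+\partial_T\rho\,[\dot T-\hat\zeta_1+\hat\zeta_2k(T,a)]$. Substituting \eqref{reg} yields \eqref{err} with $d=\sign(\theta_3)[\zeta_1-\hat\zeta_1+(\hat\zeta_2-\zeta_2)k(T,a)]$.
\end{proof}

\subsection{Estimation of $N$ energies with $N+1$ integrators}

Put $\Delta_1(a):=a_1$ and $\Delta_j(a):=a_j-a_{j-1}$ for $j\ge2$. The sets
\[
\mathcal K(R):=\{a\in\Theta:\ a_N\le R,\ \Delta_j(a)\ge1/R\text{ for all }j\}
\]
are compact and convex, and they exhaust $\Theta$. Let $\beta(s):=s^3e^{-1/s}$ for $s>0$ and $\beta(s):=0$ otherwise. This function is smooth, convex and non-decreasing. Hence the penalty
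\[
B(R,a):=\beta(a_N-R)+\sum_{j=1}^N\beta\big(1/\Delta_j(a)-R\big)
\]
is convex in $a$, non-increasing in $R$, and zero on $\mathcal K(R)$.

Fix $0<\alpha<1-\sigma$ and let the clock generate $\gamma(t):=(t+2)^{-\alpha}$ and $R(t):=\ln\ln(t+16)\ge1$. The estimator is that of Lemma \ref{real} with
\begin{equation}\label{gainN}
g=-\gamma G\nabla k,\qquad b=-\gamma G\nabla B,\qquad G:=\diag(a_j/k_j).
\end{equation}
Every component of \eqref{flow} is then the same scalar equation, $\partial_T\rho_j=\pm\gamma(\rho_j/T)e^{-\rho_j/T}$. Its right side vanishes at zero and is bounded for $\rho_j\ge0$. So the flow is complete and preserves positivity and order, as Lemma \ref{real} requires.

Let Assumptions \ref{a1} and \ref{a2} hold, with $I_0$ containing the range of $T_\infty$. Equation \eqref{mass} is linear and exponentially stable in $C_A$. With $T_\infty$ in place of $T$ it has a positive periodic solution $C_\infty$, and $C_A-C_\infty$ is integrable. Define a measure $\mu$ on $I_0$ by letting $\int f\,d\mu$ be the mean of $|\theta_3|C_\infty f(T_\infty)$ over a period. Its support is an interval of positive length, and
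\begin{equation}\label{avg}
\Big|\int_0^t\Big(|\zeta_2(s)|f(T(s))-\int f\,d\mu\Big)ds\Big|\le C\|f\|_{C^1(I_0)},\qquad t\ge0.
\end{equation}

The next lemma is the key step. It concerns the non-convex cost $J(a):=\frac12\int\tilde k(T,a)^2\,d\mu(T)$. Once $\mathcal K(R)$ contains $\vt$, neither this cost nor its penalized version has a false stationary point.

\begin{lemma}\label{pl}\em
Fix $C_0\ge1$. There is $C$ such that, for all $R\ge1$ with $\vt\in\mathcal K(R)$ and all $a\in\mathcal K(C_0R)$,
\[
|\nabla J(a)+\nabla B(R,a)|\ge e^{-CR}|\tilde\vt|,\qquad J(a)\ge e^{-CR}|\tilde\vt|^2.
\]
\end{lemma}

\begin{proof}
\emph{Choice of coordinates.} Call the index $j$ high if $a_j>\vt_j$, and low otherwise. Split $\{1,\dots,N\}$ into maximal runs $\mathcal B_1<\dots<\mathcal B_n$ of indices of the same type. Let $i_l$ be the first index of $\mathcal B_l$ if the run is high, and the last if it is low. Put
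\[
y_l:=\sum_{j\in\mathcal B_l}k_j(a_j-\vt_j),\qquad\lambda_l:=\frac{1}{k_{i_l}}\frac{\partial B}{\partial a_{i_l}}.
\]
There is no cancellation inside a run, so $|y|\ge c|\tilde\vt|$.

We claim that $\lambda_ly_l\ge0$. Write $i=i_l$. For a high run, $\Delta_i(a)\ge\Delta_i(\vt)\ge1/R$. The only term of $B$ that can decrease in $a_i$ is thus inactive, and $\lambda_l\ge0$. For a low run, either $\Delta_{i+1}(a)\ge\Delta_{i+1}(\vt)\ge1/R$, or $i=N$ and $a_N\le\vt_N\le R$. The only term that can increase in $a_i$ is inactive, and $\lambda_l\le0$.

\emph{A matrix with positive principal minors.} Let $K(E,E'):=\int T^{-2}e^{-(E+E')/T}d\mu(T)$. From $\tilde k=-T^{-1}\sum_jk_j\int_{\vt_j}^{a_j}e^{-E/T}dE$ we get
\begin{equation}\label{My}
\frac1{k_{i_l}}\frac{\partial(J+B)}{\partial a_{i_l}}=(My+\lambda)_l,\qquad M_{lm}:=\int K(a_{i_l},E)\,\pi_m(dE).
\end{equation}
Here $\pi_m$ is a probability measure on the union of the segments joining $\vt_j$ to $a_j$, $j\in\mathcal B_m$; it is arbitrary if $y_m=0$. These unions are ordered like the runs. Indeed, a high run is separated from the next run by a gap of $a$, and a low run by a gap of $\vt$. All separations are at least $1/(C_0R)$.

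Write $\mathcal V(x):=\prod_{i<j}(x_j-x_i)$. For $E,x\in\rea^q$, the Harish-Chandra--Itzykson--Zuber formula \cite{IZ} states that
\[
\det[e^{-E_ix_j}]=\frac{\mathcal V(E)\mathcal V(-x)}{\prod_{j<q}j!}\int_{U(q)}e^{-\tr(\diag(E)\,U\diag(x)\,U^*)}\,dU,
\]
where $dU$ is the Haar probability measure. We apply it twice, with $x_j=1/T_j$, in the composition formula \cite{KAR}
\[
\det[K(E_i,E'_j)]=\frac1{q!}\int\det[e^{-E_i/T_j}]\,\det[e^{-E'_i/T_j}]\prod_{j=1}^qT_j^{-2}\,d\mu(T_j).
\]
Since $\mu$ has infinite support, $\mathcal V(x)^2$ has a positive integral. For increasing $E,E'\in[0,C_0R]^q$ and $q\le N$ we obtain
\[
\det[K(E_i,E'_j)]\ge e^{-CR}\,\mathcal V(E)\mathcal V(E').
\]
Integrating column by column against the $\pi_m$, and using the separations above, shows that every principal minor of $M$ is at least $e^{-CR}$. The entries of $M$ are bounded by $C$.

\emph{Conclusion.} We finish with the device of \cite{CX}. Let $z:=y+\lambda$. Since $\lambda_ly_l\ge0$, we have $|z|\ge|y|$ and $\lambda=Dz$, with $D$ diagonal with entries in $[0,1]$. Thus $My+\lambda=[M(I_n-D)+D]z$. By linearity in each column, the determinant of this matrix is a convex combination of $1$ and the principal minors of $M$. Cramer's rule gives $|My+\lambda|\ge e^{-CR}|y|$, and \eqref{My} proves the first inequality. The same argument with $\lambda=0$ gives $|\nabla J|\ge e^{-CR}|\tilde\vt|$. The second inequality follows because $|\nabla J|^2\le CJ$ by Cauchy--Schwarz.
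\end{proof}

\begin{proof}[Proof of P1]
\emph{Confinement.} The functions $k$ and $|\nabla k|_G$ are bounded on $I_0\times\Theta$. By \eqref{err} and \eqref{gainN},
\[
\tfrac{d}{dt}B\le-\gamma|\nabla B|_G\big(|\nabla B|_G-C\big).
\]
Convexity gives $B-C\le|\nabla B|_G\,|\tilde\vt|_{G^{-1}}$, and $|\tilde\vt|^2_{G^{-1}}\le C(a_N+1/a_1)\le C(R+B^{1/3})$. So, for large $C_1$, the inequality $B\ge C_1R$ implies $|\nabla B|_G\ge c\sqrt B$ and hence $\frac d{dt}B<0$. As $R$ increases, $B\le C_1R(t)$ holds for all $t$ if $C_1$ also exceeds the initial value of $B$. Therefore the solution exists for all times, and $a(t)\in\mathcal K(C_0R(t))$ for some $C_0\geq1$.

\emph{Averaging.} From now on $t$ is so large that $\vt\in\mathcal K(R(t))$. Define $W:=J+B$ and
\[
P(t,a):=\int_0^t\big[|\zeta_2(s)|\,\tilde k(T(s),a)\nabla k(T(s),a)-\nabla J(a)\big]ds.
\]
Every derivative of $k$ is bounded on $I_0\times\Theta$, so \eqref{avg} gives $|P|\le C|\tilde\vt|$ and $|\partial_aP|\le C$. The error equation reads
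\[
\dot a=-\gamma G(\nabla W+\partial_tP+d\,\nabla k).
\]
For $Z:=W+\gamma\nabla W^\top GP$ the terms in $\partial_tP$ cancel:
\begin{align*}
\dot Z={}&-\gamma|\nabla W|_G^2+\dot R\,\partial_RB-\gamma d\,\nabla W^\top G\nabla k\\
&+\dot\gamma\,\nabla W^\top GP+\gamma\dot R\,(\partial_R\nabla B)^\top GP+\gamma\,\nabla(\nabla W^\top GP)^\top\dot a.
\end{align*}
On $\mathcal K(C_0R)$, the matrices $G^{\pm1}$ and the derivatives of $W$ in $(R,a)$ up to order three are bounded by $e^{CR}$. The functions $W$, $\nabla W$ and $\partial_R\nabla B$ vanish at $a=\vt$. Also $|\dot\gamma|+\gamma\dot R\le C\gamma^2$ and $|\dot a|\le\gamma e^{CR}(|\tilde\vt|+|d|)$. The second line is therefore at most $\gamma^2e^{CR}|\tilde\vt|^2+Ce^{-ct}$. By Lemma \ref{pl} and $\partial_RB\le0$, the first line is at most $-\gamma e^{-CR}|\tilde\vt|^2+Ce^{-ct}$.

Since $e^R=\ln(t+16)$, we have $\gamma e^{CR}\to0$ for every $C$. Using Lemma \ref{pl} once more, for large $t$,
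\[
e^{-CR}|\tilde\vt|^2\le Z\le e^{CR}|\tilde\vt|^2,\qquad\dot Z\le-\gamma e^{-CR}Z+Ce^{-ct}.
\]
Choose $\sigma<\sigma'<1-\alpha$. Eventually $\gamma e^{-CR}\ge\sigma't^{\sigma'-1}$, so $Ze^{t^{\sigma'}}$ is bounded. This proves P1.
\end{proof}

\subsection{Estimation of two parameters with two integrators}

For two parameters the clock can be removed. We measure the error by the area between the estimated and the true rate curves, and find a gain that decreases this area wherever the curves cross.

\begin{assumption}\label{a4}\em
We have $p=2$. For $\ell=k$ or $\ell=\ln k$, there are smooth functions $w:I\to(0,\infty)$ and $\ell_*:\Theta\to\rea$ with the following properties.
\begin{itemize}
\item[(a)] $\det[\nabla\ell(T,a),\nabla\ell(T',a)]>0$ for $T<T'$, and $\det[\nabla\ell_*(a),\nabla\ell(T,a)]\ge0$.
\item[(b)] For $a\ne a'$, the function $k(\cdot,a)-k(\cdot,a')$ has at most one zero. If it passes from positive to negative values as $T$ increases, then $\ell_*(a)\ge\ell_*(a')$.
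\item[(c)] For each $\vt$, the function
\[
V(a):=\int_I|\ell(\tau,a)-\ell(\tau,\vt)|\,w(\tau)\,d\tau+|\ell_*(a)-\ell_*(\vt)|
\]
is finite and has compact sublevel sets. On compact subsets of $\Theta$, each $a$-derivative of $\ell$ of positive order has a $w$-integrable majorant.
\end{itemize}
\end{assumption}

The term $\ell_*$ may be zero; it serves only to make the sublevel sets compact. We regard it as the value of $\ell$ at a fictitious temperature $*$ below $I$, and give $X:=\{*\}\cup I$ the measure $\nu:=\delta_*+w\,d\tau$. For an initial segment $L$ of $X$, possibly empty, put
\[
m_L(a):=\int_{X\setminus L}\nabla\ell\,d\nu-\int_L\nabla\ell\,d\nu,\qquad n(a,T):=m_{\{\tau\in X:\,\tau<T\}}(a).
\]
The estimator is that of Lemma \ref{real} with
\begin{equation}\label{gain2}
g=\gamma(a,T)\col(-n_2,n_1),\qquad b=0.
\end{equation}
The smooth factor $\gamma>0$ is chosen so that
\begin{equation}\label{small}
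g\text{ is bounded in a complete Riemannian metric on }\Theta,\qquad\sup_{a,T,L}\gamma\,(1+k)\,|\det[m_L,n]|<\infty.
\end{equation}
Any sufficiently small positive function will do, since $|m_L|\le\int|\nabla\ell|\,d\nu$. The first condition makes \eqref{flow} complete.

\begin{proposition}\label{two}\em
Let Assumptions \ref{a1} and \ref{a4} hold and use \eqref{gain2}, \eqref{small}. For all $\vt,a(0)\in\Theta$ the estimate stays in a compact subset of $\Theta$. If $\theta_2,\theta_3,\theta_4$ are known exactly, $V$ is non-increasing. If Assumption \ref{a3} holds, $a(t)\to\vt$ exponentially.
\end{proposition}

\begin{proof}
\emph{Decrease of $V$.} For initial segments $L\subseteq L'$, let $Q_1,Q_2,Q_3$ be the integrals of $\nabla\ell$ over $L$, $L'\setminus L$ and $X\setminus L'$. By (a),
\begin{equation}\label{det}
\det[m_L,m_{L'}]=\det[Q_3-Q_1+Q_2,\ Q_3-Q_1-Q_2]=2\det[Q_1,Q_2]+2\det[Q_2,Q_3]\ge0.
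\end{equation}
Let $a\ne\vt$. By (b), there are an initial segment $L$ and $\varsigma=\pm1$ such that $\varsigma(\ell(\cdot,a)-\ell(\cdot,\vt))$ is non-positive on $L$ and non-negative off $L$. Either $L$ ends at the zero of $\tilde k(\cdot,a)$, or $L\subseteq\{*\}$.

For almost every $t$ with $a(t)\ne\vt$ we have $\dot V=\varsigma m_L^\top\dot a$. For the integral this is dominated convergence. For the last term, note that the derivative of $\ell_*(a(t))$ vanishes almost everywhere on the set where $\ell_*(a(t))=\ell_*(\vt)$. Likewise $\dot V=0$ almost everywhere on $\{a(t)=\vt\}$.

Now $m_L^\top g=-\gamma\det[m_L,n]$. By \eqref{det}, both $\det[m_L,n]$ and $\varsigma\tilde k$ are non-negative if $T\notin L$, and both are non-positive if $T\in L$. Hence, by \eqref{err} and \eqref{small},
\begin{equation}\label{dotV}
\dot V\le-\gamma\,|\zeta_2|\,|\tilde k|\,|\det[m_L,n]|+Ce^{-ct},
\end{equation}
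where the last term is absent if $d=0$. This proves the first two claims. Let $\mathcal K\subset\Theta$ be a compact set containing $\vt$ and the trajectory.

\emph{Strict dissipation.} Fix $\delta>0$ such that the closed $2\delta$-neighborhood of $I_0$ lies in $I$. Let $r$ be the minimum of $\delta$ and the distance from $T$ to the endpoint of $L$, with $r=\delta$ if $L\subseteq\{*\}$. On that neighborhood $|\tilde k|+|\partial_T\tilde k|\le C|\tilde\vt|$, so $|\tilde k(T,a)|\le Cr|\tilde\vt|$.

Apply \eqref{det} to $L$ and $\{\tau<T\}$. If $T\notin L$, the middle set contains $(T-r,T)$ and the last contains $(T+\delta,T+2\delta)$. If $T\in L$, the first set contains $(T-2\delta,T-\delta)$ and the middle one contains $(T,T+r)$. In both cases (a) and compactness give
\begin{equation}\label{low}
|\det[m_L,n]|\ge cr\ge c|\tilde k|/|\tilde\vt|.
\end{equation}

By (a) and (b), the map $a\mapsto(k(\tau,a),k(\tau',a))$ is an injective immersion for $\tau\ne\tau'$. By compactness,
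\begin{equation}\label{twopt}
|\tilde k(\tau,a)|+|\tilde k(\tau',a)|\ge c|\tilde\vt|,\qquad a\in\mathcal K,
\end{equation}
uniformly on compact sets of pairs $\tau\ne\tau'$, and similarly for $\ell$. Thus $c|\tilde\vt|\le V\le C|\tilde\vt|$ on $\mathcal K$. For $U:=V^2$, \eqref{dotV} and \eqref{low} give
\[
\dot U\le-c\,\tilde k(T,a)^2+Ce^{-ct}.
\]

\emph{Excitation.} Put $H(t):=\int_t^{t+t_e}\tilde k(T(s),a(s))^2ds$. On this window \eqref{err} gives $|a(s)-a(t)|^2\le C(H+e^{-ct})$. By Assumption \ref{a3}, the pairs $(s,s')$ in the window with $|T(s)-T(s')|\ge c$ have measure at least $c$. So \eqref{twopt} yields
\[
cU(t)\le\int_t^{t+t_e}\tilde k(T(s),a(t))^2\,ds\le C\big(H(t)+e^{-ct}\big).
\]
Therefore $U(t+t_e)\le(1-c)U(t)+Ce^{-ct}$, and $U$ decays exponentially.
\end{proof}

\begin{corollary}\label{cor}\em
Let $I$ be bounded and let $k>0$ be smooth on $\bar I\times\Theta$. Suppose that $a\mapsto(k(T,a),k(T',a))$ is a diffeomorphism of $\Theta$ onto $(0,\infty)^2$ for all $T\ne T'$ in $I$. Then there is an estimator \eqref{class} with the properties stated in P2.
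\end{corollary}

\begin{proof}
Take $\ell=\ln k$, $w=1$ and $\ell_*=0$. The first determinant in (a) has constant sign by connectedness; exchange $a_1$ and $a_2$ if it is negative. Property (b) is injectivity. For (c), fix two disjoint compact subintervals of $I$. A bound on $V(a)$ bounds $|\ell(\cdot,a)|$ at some point of each. The interpolating parameter depends continuously on the two points and the two values, so $a$ lies in a compact set.
\end{proof}

\begin{proof}[Proof of P2]
Take $\ell=k$, $w=1/\tau$ and $\ell_*=k_*\ln\Delta$, where $\Delta:=a_2-a_1$ and $k_*>0$ is a tuning gain. The first determinant in (a) has the sign of $\Delta(1/T-1/T')$. The second equals $-k_*(\partial_{a_1}k+\partial_{a_2}k)/\Delta>0$.

In (b), a zero can occur only if $a_1-a_1'$ and $a_2-a_2'$ have opposite signs. Exchanging $a$ and $a'$ if necessary, we then have $a_1<a_1'<a_2'<a_2$. In this case $\ell_*(a)>\ell_*(a')$, and
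\[
Te^{a_1'/T}\big(k(T,a)-k(T,a')\big)=k_1\int_{a_1}^{a_1'}e^{(a_1'-E)/T}dE-k_2\int_{a_2'}^{a_2}e^{(a_1'-E)/T}dE
\]
is strictly decreasing in $T$. This proves (b).

For (c), the functions $\tau^{-q-1}e^{-a_j/\tau}$, $q\ge1$, are integrable, which gives finiteness and the majorants. Frullani's integral gives
\[
V(a)\ge\big|k_1\ln(a_1/\vt_1)+k_2\ln(a_2/\vt_2)\big|+k_*\big|\ln\big(\Delta/(\vt_2-\vt_1)\big)\big|.
\]
A bound on $V$ thus confines first $\Delta$, and then $a_1$, to a compact subset of $(0,\infty)$.

The gain \eqref{gain2} is explicit. With any $\gamma_0>0$, take $\gamma=\gamma_0a_1\Delta$ and compute
\[
n_1=\frac{k_1}{a_1}\big(2e^{-a_1/T}-1\big)+\frac{k_*}{\Delta},\qquad
n_2=\frac{k_2}{a_2}\big(2e^{-a_2/T}-1\big)-\frac{k_*}{\Delta}.
\]
Then $g_1/a_1$ and $(g_2-g_1)/\Delta$ are bounded, so $g$ is bounded in the coordinates $(\ln a_1,\ln\Delta)\in\rea^2$. Every $m_L$ has the form $v\pm(k_*/\Delta)\col(1,-1)$ with $|v_j|\le k_j/a_j$. Hence $|\det[m_L,n]|\le C/(a_1\Delta)$. Since $k\le k_1+k_2$, \eqref{small} holds, and Proposition \ref{two} applies.
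\end{proof}

\begin{remark}\label{rem}\em
One Arrhenius term with an unknown factor is a monotone function of a linear form, and is within the scope of \cite{TPL}. The two-pathway law is not, in any coordinates. Suppose that $k(T,a)=h(T,\psi(T)^\top\Phi(a))$ on $(0,\infty)\times\Theta$, with $\Phi$ a diffeomorphism, $h$ smooth and $\partial_2h\ne0$. Put $z_j:=e^{-a_j/T_0}$ and $y_i:=k(T_0/i,a)=k_1z_1^i+k_2z_2^i$. Then
\[
dy_3=-3z_1z_2\,dy_1+\tfrac32(z_1+z_2)\,dy_2.
\]
The three vectors $\psi(T_0/i)$ are linearly dependent. So the ratio of these two coefficients has the form $f_1(y_1)/f_2(y_2)$, with $f_1,f_2$ continuous and non-zero on $(0,k_1+k_2)$. But the ratio tends to zero as $z_2\to0$, while $y_1$ and $y_2$ have limits inside that interval.
\end{remark}

\subsection{An obstruction for three or more parameters}

With $p\ge3$, the estimated and the true curves can cross at several temperatures. Holding $T$ just above or just below a crossing moves the estimate forwards or backwards along a vector field. We show that these motions close up into a false periodic solution. We work with
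\begin{equation}\label{tau}
\frac{da}{d\tau}=g(a,T)\,\tilde k(T,a),
\end{equation}
where $g$ is smooth. A \emph{program} is a smooth, non-constant periodic function $T(\tau)$.

\begin{lemma}\label{loop}\em
Let $s_1,\dots,s_r$ be simple zeros of $\tilde k(\cdot,a^0)$ in an open interval $I'\subseteq I$. Continue them to zeros $s_j(a)$ for $a$ near $a^0$, and put $Y_j(a):=g(a,s_j(a))$. Let $\Lambda\ni a^0$ be a submanifold of dimension $q\ge1$ to which all the fields $g(\cdot,T)$, $T\in I'$, are tangent. If the Lie algebra generated by the $Y_j$ spans the tangent space of $\Lambda$ at $a^0$, then some program in $I'$ makes the solution of \eqref{tau} from $a^0$ periodic.
\end{lemma}

\begin{proof}
Let $\Phi_j^m$ be the flow of $Y_j$. We use the standard lemma behind Chow's theorem \cite[Section 3.2]{ABB}: under the spanning condition, there are indices $j_1,\dots,j_q$ and an arbitrarily small $m^*\in\rea^q$ such that $m\mapsto\Psi_m(a^0)$ has rank $q$ at $m^*$, where $\Psi_m:=\Phi_{j_q}^{m_q}\circ\dots\circ\Phi_{j_1}^{m_1}$. For small $\epsilon>0$ put
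\[
\mathcal E(m):=\Psi_{m^*}^{-1}\circ\Psi_m\circ\Phi_1^{-\epsilon}\circ\Phi_1^{\epsilon}(a^0).
\]
This is a local diffeomorphism into $\Lambda$ with $\mathcal E(m^*)=a^0$. By Brouwer's theorem, on a small closed ball about $m^*$, every continuous map into $\Lambda$ that is uniformly close enough to $\mathcal E$ takes the value $a^0$.

Replace each factor $\Phi_j^{m'}$ of $\mathcal E$ by a run of \eqref{tau} of duration $1/\eta$ with
\[
T=s_j(a)+\frac{\eta\,m'}{\partial_T\tilde k(s_j(a),a)}.
\]
During this run $da/d\tau=\eta m'Y_j(a)+O(\eta^2)$, so the final point is $\mathcal E(m)+O(\eta)$, uniformly in $m$. Fix a small $\eta$ and record the temperature as a function of $\tau$. The record is piecewise continuous, has a length independent of $m$, takes values in a compact subset of $I'$, and depends continuously on $m$ in the supremum norm. The first two runs give it a jump that does not depend on $m$.

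Extend the record periodically and mollify it. For a narrow mollifier the result is a program in $I'$, close to the record in $L^1$ uniformly in $m$. By Gronwall's inequality the final point of the corresponding solution is a continuous function of $m$, uniformly close to $\mathcal E$. It lies in $\Lambda$ by tangency. Hence it equals $a^0$ for some $m$.
\end{proof}

We now impose the \emph{Haar condition}: for all $a$ and $v\ne0$, the function $v^\top\nabla k(\cdot,a)$ has at most $p-1$ zeros in $I$, counted with multiplicity. For distinct temperatures $s=(s_1,\dots,s_{p-1})$, the set
\[
\Gamma(a,s):=\{a'\in\Theta:\ k(s_j,a')=k(s_j,a)\text{ for all }j\}
\]
is then a smooth curve. If $v\neq0$ is tangent to it, the $s_j$ are simple zeros of $v^\top\nabla k$. So each slope $\omega_j(a'):=\partial_Tk(s_j,a')$ is a local coordinate on the curve, and locally $\omega_2=h(\omega_1)$ with $h'\ne0$. Let
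\[
\mathcal S(a,s):=\big(2h'h'''-3(h'')^2\big)\big(\omega_1(a)\big).
\]
This is the numerator of the Schwarzian derivative, which vanishes identically exactly when $h$ is a M\"obius map. It is a rational expression in derivatives of $k$ with non-vanishing denominator. Hence $\mathcal S$ is continuous, and is analytic when $k$ is.

\begin{proposition}\label{three}\em
Let $p\ge3$, let $k$ satisfy the Haar condition, and suppose $\mathcal S\not\equiv0$. For every smooth $g$ there are $\vt\ne a^0$ in $\Theta$ and a program such that the solution of \eqref{tau} from $a^0$ is periodic.
\end{proposition}

\begin{proof}
For an open interval $I'$ let $\mathcal W(a,I')$ be the span of the vectors $g(a,T)$, $T\in I'$. Note that if $\vt\in\Gamma(a^0,s)$ is close to $a^0$ and different from it, then the $s_j$ are simple zeros of $\tilde k(\cdot,a^0)$.

\emph{Case 1: for some $I'$, $\dim\mathcal W(a,I')<p$ on a non-empty open set.} Let $r$ be the largest dimension on that set. If $r=0$, estimates in the set are frozen by every program in $I'$. Otherwise shrink the set so that some $g(\cdot,s_1),\dots,g(\cdot,s_r)$ form a basis of $\mathcal W(\cdot,I')$ and generate a Lie algebra of constant rank. Let $\Lambda$ be the Frobenius leaf through a point $a^0$ of the set. Complete the $s_j$ to $p-1$ distinct temperatures and take $\vt\ne a^0$ on $\Gamma(a^0,s)$, close to $a^0$. Near $a^0$ the fields $Y_1,\dots,Y_r$ are another basis of $\mathcal W(\cdot,I')$, so Lemma \ref{loop} applies.

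\emph{Case 2: there is no such set.} By Baire's theorem, applied to intervals with rational endpoints, a dense set of points $a$ satisfies $\mathcal W(a,I')=\rea^p$ for every $I'$. Choose such a point $a^0$, and $s$ with $\mathcal S(a^0,s)\ne0$. The temperatures at which $g(a^0,\cdot)$ lies in a given proper subspace form a closed nowhere dense set.

Write $g^j:=g(a^0,s_j)$ and $g_T^j:=\partial_Tg(a^0,s_j)$. We move the temperatures slightly, keeping $\mathcal S\ne0$. First choose $s_2$ with $g^2,g_T^2$ independent; if this were impossible, $g(a^0,\cdot)$ would stay on a line on some interval. Then choose $s_1,s_3,\dots,s_{p-1}$ in turn so that
\[
\nabla k(s_2,a^0)^\top g^1\ne0,\qquad g^1,\dots,g^{p-1},g_T^2\ \text{ is a basis of }\rea^p.
\]
Let $\vt\ne a^0$ vary on $\Gamma(a^0,s)$ near $a^0$, and put $x_j:=\omega_j(\vt)-\omega_j(a^0)\ne0$. Implicit differentiation gives $\nabla s_j(a^0)=\nabla k(s_j,a^0)/x_j$. At $a^0$, therefore,
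\[
[Y_1,Y_2]=\partial_ag(a^0,s_2)\,g^1-\partial_ag(a^0,s_1)\,g^2+\frac{\nabla k(s_2,a^0)^\top g^1}{x_2}\,g_T^2-\frac{\nabla k(s_1,a^0)^\top g^2}{x_1}\,g_T^1,
\]
and so
\[
\det\big[g^1,\dots,g^{p-1},[Y_1,Y_2]\big]=A_0+\frac{A_2}{x_2}-\frac{A_1}{x_1},
\]
where $A_0,A_1,A_2$ do not depend on $\vt$ and $A_2\ne0$. If this vanished for all such $\vt$, we would have $x_2(A_1-A_0x_1)=A_2x_1$. Then $h$ would be a M\"obius map, contrary to $\mathcal S(a^0,s)\ne0$. So for some $\vt$ the determinant is non-zero, and Lemma \ref{loop} applies with $\Lambda$ open and $I'=I$.
\end{proof}

\begin{proof}[Proof of P3]
\emph{The law \eqref{law} meets the hypotheses of Proposition \ref{three}.} The Haar condition holds because a non-trivial combination of $N$ distinct real exponentials has at most $N-1$ zeros with multiplicity. The function $\mathcal S$ is analytic on the connected set $\Theta\times\{s_1>\dots>s_{N-1}>0\}$. It suffices to show that it is not identically zero there, since it is then non-zero for some temperatures in any prescribed interval.

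Fix such an $s$ and numbers $0<\bar a_1<\dots<\bar a_{N-1}$. For large $E$, put $a_N=E$ and solve
\[
\sum_{j<N}k_je^{-a_j/s_i}+k_Ne^{-E/s_i}=\sum_{j<N}k_je^{-\bar a_j/s_i},\qquad i=1,\dots,N-1.
\]
The Haar condition for $N-1$ pathways and the inverse function theorem give a smooth solution $a_j=\bar a_j+O(e^{-E/s_1})$. This is an arc of one of the curves $\Gamma$. Along it the slopes have finite limits $\bar\omega_i$, and
\[
\omega_i-\bar\omega_i=k_Ns_i^{-2}Ee^{-E/s_i}+O(e^{-E/s_1}).
\]
Since $s_2<s_1$, the quotient $(\omega_2-\bar\omega_2)/(\omega_1-\bar\omega_1)$ tends to zero. If $\mathcal S\equiv0$, then $\omega_2$ is a non-constant M\"obius function of $\omega_1$ on the whole arc. Such a function has a non-zero derivative wherever it is finite, which is a contradiction.

\emph{Reduction to \eqref{tau}.} Suppose that an estimator \eqref{class} converges for all $\theta_1$, $\vt$, $a(0)$ and all periodic motions in the prescribed interval. Define $g(\rho(\xi,T),T):=\sign(\theta_3)\partial_T\rho$. By \eqref{reg},
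\[
\dot a=|\zeta_2|\,g\,\tilde k+\Omega(a,T,\zeta_1,\zeta_2),\qquad\Omega:=\partial_\xi\rho\,F+\partial_T\rho\,\big(\zeta_1-\zeta_2k(T,a)\big).
\]
Along a periodic motion this equation is periodic in time and has a solution converging to $\vt$. Hence $\vt$ is a constant solution, and $\Omega(\vt,T,\zeta_1,\zeta_2)=0$ along the motion. Every triple $(T,\zeta_1,\zeta_2)$ with $T$ in the interval and $\theta_3\zeta_2>0$ occurs in this way. Indeed, choose a non-constant periodic temperature with the required $T(0)$ and with $\dot T(0)=\zeta_1-\zeta_2k(T(0),\vt)$. The periodic solution of \eqref{mass} is proportional to $\theta_1$, which fixes $\theta_1$, and \eqref{heat} determines $u$. Since $\vt$ is arbitrary, $\Omega$ vanishes for all $a\in\Theta$. The change of time $d\tau=|\zeta_2|dt$ now gives \eqref{tau}.

\emph{Return to the reactor.} Take $\vt$, $a^0$ and the program from Proposition \ref{three}. In the new time \eqref{mass} reads $|\theta_3|\,dC_A/d\tau=\theta_1/C_A-\theta_2-k(T(\tau),\vt)$. This equation has a forward invariant compact interval in $(0,\infty)$, and hence a solution with the period of the program. Returning to $t$ and computing $u$ from \eqref{heat} gives a periodic motion. Along it the estimate returns to $a^0\ne\vt$ after every period, a contradiction.
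\end{proof}

\section{Concluding Remarks}

With known and ordered pre-exponential factors, global estimation of the activation energies extends from one pathway to any number, without prior bounds, under the periodic excitation of Assumption \ref{a2}. Estimators \eqref{class} with one integrator per energy achieve this for two pathways and fail from three on. Adding a clock restores convergence.

The results have several limits. They require sustained variation of the temperature, which \cite{PYR} does not need for one pathway. The data are noise-free, the convergence constants may be poor when two energies are close, and we have run no simulations. The counterexamples in P3 switch temperature quickly and may need large inputs. They do not cover estimators whose map $\rho$ also depends on $C_A$. We leave open whether $N+1$ integrators can give exponential convergence for $N\ge3$, and whether an analogue of P1 holds when the pre-exponential factors are unknown too.

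\end{document}
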